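# OPTIMAL SAMPLES FOR THE GRAMMATICAL INFERENCE OF CONTEXT-FREE LANGUAGES

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine asymptotically how many labelled strings are needed, in the worst case, to force the inference of a context-free language over a fixed alphabet of at least two letters. We give an algorithm that uses no oracle. For every language with a grammar of $s$ symbols, there is a sample of at most $(1/2+o(1))s\log_2 s$ strings such that the algorithm returns a smallest grammar on every correct extension of that sample. For linear grammars the constant is $1/4$. No deterministic procedure can lower either constant, even with $o(s\log s)$ membership queries. We also find the exact constants when positive and negative strings have different fixed rational prices. The running time is polynomial in the total length of the input. The samples contain very long strings, which is unavoidable in the worst case, and their total length is within a logarithmic factor of the worst-case optimum.

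## 1. Introduction

A sample of a language $L$ consists of finitely many strings, each correctly labelled as belonging or not belonging to $L$. It is *characteristic* for an inference procedure if the procedure returns a grammar for $L$ on every sample of $L$ that contains it. The main theorem of Tanatsugu [7, Theorem 3] asserts that every context-free language is inferred by a procedure based on self-embedding, given a suitable sample and suitable search bounds. That procedure may test arbitrary strings for membership. The theorem bounds neither the sample nor the running time, and says nothing about extensions of the sample.

Gold's enumeration method [4] yields characteristic samples with one string for each earlier incorrect grammar. The halving method of Barzdin and Freivalds [5] makes the number of strings polynomial; see also [15]. For $N$ candidates, the best general bound known to us is $\log_2N$ (see [14]). For grammars of size $s$ this is $(1+o(1))s\log_2s$. Kirkpatrick, Simon and Zilles [13], working in the teaching model of Goldman and Mathias [9], showed that $\lceil\frac12\log_2N\rceil$ is the exact value when the candidates are all subsets of a finite set. The factor $\frac12$ is also familiar from the expected number of mistakes in randomized prediction [10]. As for the total length of a characteristic sample, de la Higuera [11] ruled out polynomial bounds for context-free and linear grammars.

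We strengthen Tanatsugu's conclusion to an asymptotically exact one. Let a positive string cost $\alpha$ and a negative string $\beta$, where $\alpha,\beta$ are fixed positive rationals with sum 1. Fix an alphabet of at least two letters, and let $H$ be the binary entropy. We prove that the least possible worst-case cost of a characteristic sample, for grammars of size at most $s$, is

$$
\left(\kappa\,\frac{\alpha\beta}{H(\beta)}+o(1)\right)s\log_2s,
$$

where $\kappa=1$ for context-free grammars and $\kappa=\frac12$ for linear grammars. Equal prices give the constants in the abstract. The upper bound is attained in polynomial time, with no membership tests and no supplied search bounds.

The algorithm does not use self-embedding and is not intended for practical use. It obtains its computing time from one long string, in the manner of the delaying technique discussed by Pitt [8]. In the worst case this costs little: the total length is at most $D(s)\log_2D(s)$ for large $s$, where $D(s)$ is a lower bound for every procedure without an oracle.

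In Section 3 we show that $(\frac12+o(1))\log_2N$ examples suffice for *every* family of $N$ sets. The error term is independent of the size of the domain and of the sets. This is essential, because the domains that arise from grammars can be exponentially larger than the desired samples. We then construct the inference algorithm. Section 4 proves completeness and the upper bounds, and Section 5 proves the lower bounds.

## 2. Preliminaries

Fix an alphabet $\Sigma$ containing distinct letters $a,b$. Strings are ordered by length and then lexicographically. We write $[r]=\{1,\dots,r\}$, $\log=\log_2$, and $H(u)=-u\log u-(1-u)\log(1-u)$.

Fix positive rationals $\alpha,\beta$ with $\alpha+\beta=1$, and put

$$
\gamma=\alpha\beta/H(\beta).
$$

Implied constants may depend on $\Sigma$ and $\alpha$. Since $H(\beta)\ge2\min(\alpha,\beta)$, we have $\gamma\le\frac12$. By concavity, $H(u)\ge uH(\beta)/\beta$ for $u\le\beta$, and $H(u)\ge(1-u)H(\beta)/\alpha$ for $u\ge\beta$. Hence

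$$
\min\{\alpha u,\ \beta(1-u)\}\le\gamma H(u)\qquad(0\le u\le1).\tag{1}
$$

The *size* $|G|$ of a context-free grammar $G$ is the sum of $1+|x|$ over its rules $A\to x$. A grammar is *linear* if each right side contains at most one variable occurrence. We treat two cases together:

- $\mathcal G$ is the family of all context-free grammars, and $\kappa=1$;
- $\mathcal G$ is the family of all linear grammars, and $\kappa=\frac12$.

We assume that the variables are $A_1,\dots,A_k$, that $A_1$ is the start symbol, and that every variable has a rule. The sole exception is one grammar of size 0 for the empty language. Deleting useless rules and renaming variables achieves this form without increasing the size.

Let $\mathcal G_s$ consist of the grammars in $\mathcal G$ of size at most $s$, and let $N(s)=|\mathcal G_s|$. Grammars are ordered by size and then lexicographically.

**Definition 1.** A *sample* is a pair $I=(I_+,I_-)$ of disjoint finite sets of strings. It is a sample *of* $L$ if $I_+\subseteq L$ and $I_-\cap L=\emptyset$. Its cost and length are

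$$
\operatorname{cost}(I)=\alpha|I_+|+\beta|I_-|,\qquad \|I\|=\sum_{w\in I_+\cup I_-}(|w|+1).
$$

A sample $I$ of $L$ is *characteristic* for a deterministic procedure if the procedure returns a grammar for $L$ on every sample of $L$ containing $I$. For a procedure that may ask membership queries about $L$, we call $I$ *$q$-characteristic* if, in addition, it asks at most $q$ queries on each such sample.

Sets $c,c'$ *agree on* $U$ if $c\cap U=c'\cap U$. Grammars agree on $U$ if their languages do. We put

$$
\operatorname{cost}(U,c)=\alpha|U\cap c|+\beta|U\setminus c|,
$$

which is at most $|U|$.

**Definition 2** ([12, 13]). Let $\mathcal C$ be a family of subsets of $X$. A map $T$ assigning a subset of $X$ to each member of $\mathcal C$ is *non-clashing* if no two distinct members $c,c'$ agree on $T(c)\cup T(c')$.

**Example 1** ([13]). On the subsets of $\{1,2\}$, the map given by $T(\emptyset)=T(\{1,2\})=\{1\}$ and $T(\{1\})=T(\{2\})=\{2\}$ is non-clashing.

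**Lemma 1.** $\log N(s)\le\kappa s\log s+O(s)$.

*Proof.* List the rules in the order of their left sides. Replace each left side by one of two marks, indicating whether it is the previous variable or the next one. Pad with blanks to length $s$. The resulting word determines the grammar. It has at most $\kappa s$ variable occurrences, each with at most $s$ possible names. Thus $N(s)\le(|\Sigma|+4)^ss^{\kappa s}$. ∎

For $s\ge1$, define

$$
D(s)=\max_{\substack{G,G'\in\mathcal G_s\\L(G)\ne L(G')}}\ \min\{|w|+1: w\in L(G)\triangle L(G')\}.
$$

The following consequence of the usual encoding of computations is standard.

**Lemma 2.** For every total computable function $g$, we have $D(s)\ge g(s)$ for all sufficiently large $s$.

*Proof.* Take a deterministic Turing machine that, given $s$ in binary, halts after at least $g(s)$ steps. Write a halting computation as its list of configurations, with separators and with every second configuration reversed. The strings that are not halting computations form a linear language (see [6]): they either violate a regular format or contain neighbouring configurations not related by a move.

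Encode the letters by blocks of equal length over $\{a,b\}$, and add the regular set of strings that are not sequences of code blocks. Then add all strings that do not begin with the code of the initial configuration on $s$ and its separator. The result has a linear grammar of size $O(\log s)$. It omits exactly one string, whose length is at least $g(s)$. Compare it with a grammar for $\Sigma^*$. ∎

## 3. Inference Algorithm

### 3.1. Selection of Examples in a Finite Family

For a subset of $[r]$, one may list either its elements or its non-elements. Letting each subset use the cheaper list produces clashes. We first show that nearly the same cost is possible without clashes.

We use Hilbert's inequality [2, Theorem 294]: for real $\sigma_0,\dots,\sigma_r$,

$$
\sum_{p=0}^r\Bigl(\sum_{t\ne p}\frac{\sigma_t}{t-p}\Bigr)^2\le\pi^2\sum_{t=0}^r\sigma_t^2.\tag{2}
$$

**Lemma 3.** For $r\ge2$ there is a non-clashing map $T_0$ on all subsets of $[r]$ such that

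$$
\operatorname{cost}(T_0(x),x)\le\min\{\alpha|x|,\ \beta(r-|x|)\}+e(r),
$$

where $e(r)=O(r/(\log r)^{2/3})$.

*Proof.* Associate with $x$ the walk

$$
S_t=\alpha|[t]\cap x|-\beta|[t]\setminus x|\qquad(0\le t\le r).
$$

Put $\sigma_t=-1$ if $S_t\le-\alpha$, put $\sigma_t=1$ if $S_t\ge\beta$, and put $\sigma_t=0$ otherwise. Call a step $i\in[r]$ *inward* if either $i\in x$ and $\sigma_{i-1}=-1$, or $i\notin x$ and $\sigma_{i-1}=1$.

Let $M=(\ln r)^{1/3}$. For $0\le p<r$, put

$$
\Phi_p=\sum_{t\ne p}\frac{\sigma_t}{t-p},\qquad \Psi_p=\sum_{t>p,\ \sigma_t=0}\frac1{t-p}.
$$

Call $p$ *exceptional* if $|\Phi_p|\ge M$, or if $\sigma_p=0$ and $\Psi_p<2M$. Let $T_0(x)$ consist of the inward steps and the steps $p+1$ with $p$ exceptional.

*Cost.* An inward step decreases $|S_t|$ by exactly its price. Any other step increases $|S_t|$ by at most its price. Let $u=\alpha|x|$ and $v=\beta(r-|x|)$, and let $w$ be the cost of the inward steps. Then $|u-v|=|S_r|\le u+v-2w$, so $w\le\min(u,v)$.

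By (2), at most $\pi^2(r+1)/M^2$ indices satisfy $|\Phi_p|\ge M$. Let $p_1<\dots<p_k$ be the indices with $\sigma_p=0$ and $\Psi_p<2M$, and suppose $k\ge2$. For $1\le d<k$ we have $\sum_{i=1}^{k-d}(p_{i+d}-p_i)\le dr$. The Cauchy–Schwarz inequality therefore gives

$$
2Mk>\sum_{d=1}^{k-1}\sum_{i=1}^{k-d}\frac1{p_{i+d}-p_i}
\ge\sum_{1\le d\le k/2}\frac{(k-d)^2}{dr}
\ge\frac{k^2}{4r}\ln\frac k2 .
$$

Thus either $k\le2\sqrt r$ or $k\le16Mr/\ln r$. There are consequently $O(r/(\log r)^{2/3})$ exceptional indices.

*Absence of clashes.* Suppose that $x\ne y$ agree on $T_0(x)\cup T_0(y)$. Let $p+1$ be the least element of $x\triangle y$, say $p+1\in y$. The two walks coincide through time $p$. Step $p+1$ is inward for neither set, so $\sigma_p=0$. Also, $p$ is exceptional for neither set.

The difference

$$
S_t(y)-S_t(x)=|[t]\cap y|-|[t]\cap x|
$$

equals 1 at $t=p+1$. It can decrease at step $t+1$ only if $t+1\in x\setminus y$. Such a step is inward for neither set, which forces $S_t(x)>-\alpha$ and $S_t(y)<\beta$. The difference at time $t$ would then be less than 1. By induction, the difference is at least 1 for all $t>p$.

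Hence $\sigma_t(y)\ge\sigma_t(x)$ for all $t>p$, and for these $t$ we have $\sigma_t(y)=1$ whenever $\sigma_t(x)=0$. It follows that

$$
\Phi_p(y)-\Phi_p(x)\ge\Psi_p(x)\ge2M.
$$

This contradicts $|\Phi_p(x)|<M$ and $|\Phi_p(y)|<M$. ∎

The error $e(r)$ is too large for Lemma 3 to be applied to a whole domain. We shall apply it only to blocks of constant size. The next lemma supplies these blocks. It is a finite form of the argument behind Ryll-Nardzewski's extension of de Finetti's theorem [3].

**Lemma 4.** For every $r\ge2$ there is an integer $R\ge r$ with the following property. From any $R$ random variables with values in $\{0,1\}$ on one probability space, one can select $X_1,\dots,X_r$ such that

$$
\Pr[(X_1,\dots,X_r)=\xi]\le2^{1-rH(k/r)}
$$

for every $\xi\in\{0,1\}^r$, where $k$ is the number of ones in $\xi$.

*Proof.* Choose an integer $m$ with $1/m+2r/\sqrt m\le2^{-r}$, and order the variables. Colour each increasing $r$-tuple by the vector $(\lfloor m\Pr[\text{tuple}=\xi]\rfloor)_\xi$. Colour each pair $X,X'$ by $\lfloor m\,\mathbf E[XX']\rfloor$. The numbers of colours depend only on $r$. By Ramsey's theorem [1], applied twice, a sufficiently large $R$ gives $rm$ variables on which both colourings are constant.

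Divide these into $r$ consecutive groups of $m$. Let $X_j$ be the first variable of group $j$, and let the random variable $\theta_j$ be the average of that group. Averaging over all choices of one variable from each group gives

$$
\Pr[(X_1,\dots,X_r)=\xi]\le\mathbf E\prod_{j=1}^r\theta_j^{\xi_j}(1-\theta_j)^{1-\xi_j}+\frac1m.
$$

All the pair expectations lie in one interval $[c,c+1/m)$ with $c\ge0$. Hence $\mathbf E\theta_j^2\le c+2/m$, and $\mathbf E\theta_1\theta_j\ge c$ for $j\ne1$. Therefore $\mathbf E(\theta_j-\theta_1)^2\le4/m$.

All factors of the product lie in $[0,1]$, so replacing every $\theta_j$ by $\theta_1$ changes its expectation by at most $2r/\sqrt m$. Finally, $\theta^k(1-\theta)^{r-k}\le2^{-rH(k/r)}$ for $0\le\theta\le1$. The probability is thus at most $2^{-rH(k/r)}+2^{-r}\le2^{1-rH(k/r)}$. ∎

**Theorem 1.** For every $\eta>0$ there is a constant $C$, depending only on $\eta$ and $\alpha$, with the following property. Let $\mathcal C$ be a nonempty family of subsets of a finite set $X$, with positive weights $\nu(c)$ of total $\nu(\mathcal C)$. Then $\mathcal C$ has a non-clashing map $T$ satisfying

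$$
\operatorname{cost}(T(c),c)\le(\gamma+\eta)\log\frac{\nu(\mathcal C)}{\nu(c)}+C\qquad(c\in\mathcal C).
$$

*Proof.* We may assume $\eta\le\frac12$, so that $\gamma+\eta\le1$. Put $\delta=2^{-1/\gamma}$, and choose an integer $Q\ge\max(4/\delta,\,2^{3/\eta})$. Since $e(r)=o(r)$, there is an integer $h\ge1$ such that $r=Qh$ satisfies $e(r)\le h$. Let $C$ be the number $R$ of Lemma 4 for this $r$.

We use induction on $|\mathcal C|$. Normalize $\nu$ to a probability distribution. Among points of $X$ that belong to exactly the same members of $\mathcal C$, keep only one. If now $|X|<C$, take $T(c)=X$. This includes the case $|\mathcal C|=1$.

Otherwise we shall partition $\mathcal C$ into nonempty cells $\mathcal C_1,\dots,\mathcal C_n$, with $n\ge1$, and a possibly empty remainder $\mathcal C_0$. We shall also find sets $U_0=\emptyset,U_1,\dots,U_n$ such that:

(a) members of different parts $\mathcal C_i,\mathcal C_j$ do not agree on $U_i\cup U_j$;

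(b) for $i\ge1$ and $c\in\mathcal C_i$, we have $\nu(\mathcal C_i)<1$ and
$$\operatorname{cost}(U_i,c)\le(\gamma+\eta)\log(1/\nu(\mathcal C_i)).$$

This suffices. Every part is a proper subfamily, so the induction hypothesis gives a map on each nonempty part. For $c\in\mathcal C_i$, add $U_i$ to the set assigned to $c$. The resulting map is non-clashing by (a). The cost bound follows by adding the two logarithms for a cell, and from $\nu(\mathcal C_0)\le1$ for the remainder.

*Case 1: some points $p,p'$ satisfy $0<\nu\{c:p\in c,\ p'\notin c\}\le\delta$.* Take this event as the only cell, with $U_1=\{p,p'\}$. Then (a) holds. The cost is $1=\gamma\log(1/\delta)$, which gives (b).

*Case 2: there are no such points.* Then, for any two distinct points, a random $c$ contains exactly one of them with probability greater than $\delta$. Apply Lemma 4 to the indicator variables of the points, obtaining a set $B$ of $r$ points. Put

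$$
k(c)=\min\{|B\cap c|,\ |B\setminus c|\}.
$$

A member $c$ separates at most $rk(c)$ pairs in $B$, while the expected number of separated pairs exceeds $\delta\binom r2$. Some member therefore has

$$
k(c)>\delta(r-1)/2\ge\delta r/4\ge h.
$$

Let the remainder consist of the members with $k(c)<h$. Group the other members into cells according to their trace $x=c\cap B$. Identify $B$ with $[r]$. For the cell $\mathcal C_i$ with trace $x$, let $U_i$ be the union of $T_0(x)$, some $h$ points of $x$, and some $h$ points of $B\setminus x$.

Lemma 3 separates different cells. Any member agreeing with $x$ on the additional $2h$ points has $k(c)\ge h$, so it is outside the remainder. This proves (a).

For (b), put $u=|x|/r$. Since $1/Q\le u\le1-1/Q$,

$$
rH(u)\ge h\log Q\ge3h/\eta.
$$

Lemma 4 gives $\log(1/\nu(\mathcal C_i))\ge rH(u)-1>0$. The additional points cost $\alpha h+\beta h=h$. By Lemma 3 and (1),

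$$
\operatorname{cost}(U_i,c)\le\gamma rH(u)+2h\le(\gamma+\eta)rH(u)-h\le(\gamma+\eta)(rH(u)-1).
$$

This proves (b). ∎

**Corollary.** Every family of $N$ sets has a non-clashing map with $|T(c)|\le(\frac12+o(1))\log N$ for all $c$, where the $o(1)$ depends only on $N$.

*Proof.* Restrict to a finite set of points that distinguishes the members. Use equal weights and $\alpha=\beta=\frac12$, so that $\gamma=\frac14$. ∎

### 3.2. Construction of Test Sets

Theorem 1 concerns a known finite family. Here the size of the target grammar is unknown, and equivalence of grammars is undecidable. We therefore apply the theorem along a chain of finite domains that can be recovered from a sample.

For $E\subseteq\Sigma^*$, let $W_j^E$ consist of the least elements of the nonempty sets

$$
E\cap(L(G)\triangle L(G'))\qquad(G,G'\in\mathcal G_j).
$$

Then $\emptyset=W_0^E\subseteq W_1^E\subseteq\cdots$ and $|W_j^E|\le N(j)^2$. Write $W_j$ when $E=\Sigma^*$. Two grammars in $\mathcal G_j$ that agree on $W_j$ are equivalent. Moreover,

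$$
W_s\subseteq E\quad\Longrightarrow\quad W_j^E=W_j\ \text{ for all }j\le s.\tag{3}
$$

Give each $G\in\mathcal G$ the weight $\omega(G)=2^{-|G|-1}/N(|G|)$. The total weight is at most 1, and the grammars of size greater than $m$ have total weight at most $2^{-m-1}$. For a finite set $W$ of strings and $x\subseteq W$, put

$$
\mu(W,x)=2^{-|W|}+\sum_{G:\ L(G)\cap W=x}\omega(G).
$$

Define the rational number $\nu(W,x)$ in the same way, but sum only over grammars with $|G|\le|W|$. Then, for finite $W'\supseteq W$,

$$
\nu(W,x)\le\mu(W,x)\le2\nu(W,x),\qquad
\mu(W,x)=\sum_{c\subseteq W',\ c\cap W=x}\mu(W',c).\tag{4}
$$

For $j\ge1$ and $x\subseteq W_{j-1}$, consider the family

$$
\mathcal C_{j,x}=\{c\subseteq W_j:c\cap W_{j-1}=x\},
$$

with weights $\nu(W_j,c)$ and total weight $\nu(\mathcal C_{j,x})$. For a member $c$, define the positive integer

$$
\lambda_j(c)=\left\lceil\log\frac{\nu(\mathcal C_{j,x})}{\nu(W_j,c)}\right\rceil+\lceil\log\log(j+2)\rceil.
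$$

Among the non-clashing maps $T$ from $\mathcal C_{j,x}$ to subsets of $W_j$, let $T_{j,x}$ be the lexicographically first that minimizes

$$
\max_{c\in\mathcal C_{j,x}}\frac{\operatorname{cost}(T(c),c)}{\lambda_j(c)}.\tag{5}
$$

It can be found by a finite search in rational arithmetic.

**Definition 3.** Let $G\in\mathcal G$ have size $s$, and put $c_j=L(G)\cap W_j$. For $1\le j\le s$, consider the first grammar in $\mathcal G_{j-1}$ that agrees with $G$ on $W_{j-1}$. If it exists and differs from $G$ on $W_j$, let $V_j$ consist of the least string of $W_j$ on which they differ. Otherwise let $V_j=\emptyset$. The *test set* of $G$ is

$$
T(G)=\bigcup_{j=1}^s\bigl(T_{j,c_{j-1}}(c_j)\cup V_j\bigr)\subseteq W_s.
$$

The set $T^E(G)$ is defined by the same construction with $W_j^E$ in place of $W_j$ throughout.

**Proposition 1.** If $G,G'\in\mathcal G$ agree on $T(G)\cup T(G')$, then $L(G)=L(G')$.

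*Proof.* Suppose the languages differ, and assume $|G'|\le|G|$. Let $j$ be least such that they differ on $W_j$. Then $1\le j\le|G|$.

If $j\le|G'|$, their traces on $W_j$ are distinct members of the same family $\mathcal C_{j,x}$. Both test sets include the corresponding values of the non-clashing map $T_{j,x}$, so the grammars differ on $T(G)\cup T(G')$.

If $j>|G'|$, then $G'$ belongs to $\mathcal G_{j-1}$ and agrees with $G$ on $W_{j-1}$. The first grammar with these properties agrees with $G'$ on $W_{j-1}$, and is therefore equivalent to $G'$. Hence $V_j\subseteq T(G)$ contains a string on which $G$ and $G'$ differ. ∎

### 3.3. Inference of Grammars

Put $F(m)=2^{2^{2^{m^2}}}$. The algorithm is given in Fig. 1. Its acceptance test is the decoding rule for non-clashing maps from [13].

```
Input:  Sample I = (I+, I−).
Output: Grammar in 𝒢.
procedure INFER(I):
begin
   if ‖I‖ ≥ F(0) then
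      begin
         m := the largest integer with F(m) ≤ ‖I‖;
         E := the set of all substrings of strings in I+ ∪ I−;
         for each G in 𝒢_m, in order, do
            if I is a sample of L(G) and T^E(G) ⊆ I+ ∪ I−
               then return G
      end;
   return the grammar with rules A_1 → w (w ∈ I+)
end
```

Fig. 1. Procedure INFER.

**Proposition 2.** Procedure INFER runs in time polynomial in $\|I\|$, and $I$ is always a sample of the language of its output.

*Proof.* The second assertion holds at both return statements. For the first, note that $|E|\le\|I\|^2$, and put $n=N(m)^2\ge m$.

Every domain $W_j^E$ used has at most $n$ strings. Every grammar examined, including those in the weights, has size at most $n$. There are $N(n)$ such grammars, and membership is decidable in time polynomial in the sizes of the grammar and the string. Each family in (5) has at most $2^n$ members and at most $2^{n2^n}$ candidate maps.

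The total time is therefore $2^{2^{O(n)}}$ times a fixed polynomial in $\|I\|$. Lemma 1 gives $n=o(2^{m^2})$, so the first factor is $O(F(m))=O(\|I\|)$. ∎

## 4. Completeness for Linear and Context-Free Languages

The costs of the successive levels of a test set form a telescoping sum, apart from terms of lower order.

**Lemma 5.** Uniformly for $G\in\mathcal G_s$,

$$
\operatorname{cost}(T(G),L(G))\le(\kappa\gamma+o(1))s\log s.
$$

*Proof.* Fix $\eta>0$, and take $C$ from Theorem 1. Choose $j_0$ such that $\gamma\log\log(j+2)\ge C$ for $j>j_0$. For these $j$, Theorem 1 shows that the minimum of (5) is at most $\gamma+\eta$.

Put $c_j=L(G)\cap W_j$ and $\mu_j=\mu(W_j,c_j)$. By (4),

$$
\lambda_j(c_j)\le\log\frac{\mu_{j-1}}{\mu_j}+\log\log(j+2)+3.
$$

We have $\mu_0\le2$ and $\mu_{|G|}\ge\omega(G)\ge2^{-s-1}/N(s)$. Lemma 1 now gives

$$
\sum_{j=1}^{|G|}\lambda_j(c_j)\le\kappa s\log s+O(s\log\log s).
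$$

The levels $j\le j_0$ use only strings of $W_{j_0}$. The sets $V_j$ contribute at most $s$ strings altogether. Thus

$$
\operatorname{cost}(T(G),L(G))\le(\gamma+\eta)\bigl(\kappa s\log s+O(s\log\log s)\bigr)+|W_{j_0}|+s.
$$

Here $j_0$ is independent of $G$ and $s$, and $\eta$ is arbitrary. ∎

**Theorem 2.** Let $\mathcal G$ be the context-free grammars ($\kappa=1$) or the linear grammars ($\kappa=\frac12$), with the alphabet and prices fixed in Section 2. Procedure INFER runs in time polynomial in the length of its input and uses no oracle. Every language $L$ with a grammar in $\mathcal G_s$ has a characteristic sample $I_L$ for INFER such that:

(1) $\operatorname{cost}(I_L)\le(\kappa\gamma+o(1))s\log s$, uniformly in $L$;

(2) $\|I_L\|\le D(s)\log D(s)$, for all sufficiently large $s$;

(3) on every sample of $L$ containing $I_L$, the output is a smallest grammar for $L$ in $\mathcal G$.

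*Proof.* Let $G$ be a smallest grammar for $L$ in $\mathcal G$. Let $z$ be the concatenation of all strings of $W_s$, followed by $a^{F(s)}$. Let $I_L$ be the set $T(G)\cup\{z\}$, labelled according to $L$. Lemma 5 gives (1).

Since $T(G)\subseteq W_s$,

$$
\|I_L\|\le2N(s)^2D(s)+F(s)+1\le\bigl(2N(s)^2+F(s)+1\bigr)D(s).
$$

By Lemma 2, the computable factor in parentheses is eventually at most $\log D(s)$. This gives (2).

Now let $I$ be any sample of $L$ containing $I_L$. Because $I$ contains $z$, the procedure has $m\ge s$ and $W_s\subseteq E$. By implication (3) of Section 3.2, $T^E(G')=T(G')$ for every $G'\in\mathcal G_s$.

In particular $G$ passes the test, so the returned grammar $G'$ has size at most $|G|$. Both $T(G)$ and $T(G')$ lie in $I_+\cup I_-$, and $I$ is a sample of both languages. Proposition 1 yields $L(G')=L$. ∎

Every enumeration of all correctly labelled strings eventually includes $I_L$. Thus INFER is a complete inference algorithm in the sense of [7], whatever the order of presentation.

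## 5. Optimality of the Samples

The procedures in this section are deterministic but need not be computable. The next lemma extends the lower bound for power sets in [13] to unequal prices and membership queries. A *$\beta$-random subset* contains each point independently with probability $\beta$.

**Lemma 6.** Let $Z$ be a set of $n$ strings and $K$ a language disjoint from $Z$. Let $\mathcal Y$ be a family of subsets of $Z$ that contains a $\beta$-random subset with probability at least $2^{-d}$. Suppose that, for one procedure, every language $K\cup Y$ with $Y\in\mathcal Y$ has a $q$-characteristic sample $I_Y$ of cost at most $t$. Then, for $0<\tau<1$,

$$
t\ge(1-\tau)\Bigl(\alpha\beta n-\frac{q+d}{\tau}\Bigr).
$$

*Proof.* Choose a $\beta$-random $Y\subseteq Z$. Form $R\subseteq Z$ by independently including each point of $Y$ with probability $\tau\alpha$, and each point of $Z\setminus Y$ with probability $\tau\beta$. A point then lies in each of $R\cap Y$ and $R\setminus Y$ with the same probability $\tau\alpha\beta$. Consequently, given $R$ and $Y\setminus R$, the set $Y\cap R$ is uniform among the subsets of $R$.

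Let $\mathcal E$ be the event that $Y\in\mathcal Y$ and no string of $I_Y$ lies in $R$. Since $1-u\ge e^{-u/(1-\tau)}$ for $0\le u\le\tau$,

$$
\Pr[\mathcal E]\ge2^{-d}e^{-\tau t/(1-\tau)}.
$$

Let $U$ be the finite set of all strings occurring in the samples $I_{Y'}$, $Y'\in\mathcal Y$. Label $U\setminus R$ according to $K\cup Y$. This sample is determined by $R$ and $Y\setminus R$. On $\mathcal E$ it contains $I_Y$, so the procedure infers $K\cup Y$ from it with at most $q$ queries.

On a fixed sample, runs with at most $q$ queries have at most $2^q$ different outputs. Thus, given $R$ and $Y\setminus R$, at most $2^q$ choices of $Y\cap R$ satisfy $\mathcal E$. Hence

$$
\Pr[\mathcal E]\le2^q\,\mathbf E\,2^{-|R|}=2^q(1-\tau\alpha\beta)^n\le2^qe^{-\tau\alpha\beta n}.
$$

Comparing the two bounds and using $\ln2<1$ proves the lemma. ∎

**Theorem 3.** Let $\mathcal G$, the alphabet and the prices be as in Theorem 2.

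(1) Let $q(s)=o(s\log s)$. Suppose that, for a deterministic procedure, every language with a grammar in $\mathcal G_s$ has a $q(s)$-characteristic sample of cost at most $t(s)$. Then $t(s)\ge(\kappa\gamma-o(1))s\log s$.

(2) For every deterministic procedure without an oracle and every $s\ge1$, some language with a grammar in $\mathcal G_s$ has no characteristic sample of length less than $D(s)$.

*Proof.* (1) Let $s$ be large, and put

$$
\ell=\left\lfloor\frac{\log s-(\log s)^{2/3}}{H(\beta)}\right\rfloor,\qquad
\mathcal B=\{y\subseteq[\ell]:\bigl||y|-\beta\ell\bigr|\le\sqrt\ell\,\}.
$$

By Chebyshev's inequality, a $\beta$-random subset of $[\ell]$ lies in $\mathcal B$ with probability at least $\frac12$. Each member of $\mathcal B$ has probability at least $2^{-\ell H(\beta)-O(\sqrt\ell)}$. Therefore

$$
|\mathcal B|\le2^{\ell H(\beta)+O(\sqrt\ell)}\le s/(\log s)^4.
$$

We construct grammars in $\mathcal G_s$ that record $r=(\kappa-o(1))s$ freely chosen members of $\mathcal B$.

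*Context-free grammars.* For each $y\in\mathcal B$, take a variable $X_y$ with rules

$$
X_y\to b,\qquad X_y\to a^jb\quad(j\in y).
$$

Their total size is $O(|\mathcal B|\ell^2)=o(s)$. For $y_1,\dots,y_r\in\mathcal B$, add the start rule $A_1\to X_{y_1}\cdots X_{y_r}$. Also add a fixed set of rules by which $A_1$ generates the regular language $K_0$ of strings over $\{a,b\}$ with at least two maximal runs of $a$. The language generated is

$$
K_0\cup\{b^r\}\cup\{b^{i-1}a^jb^{r-i+1}:i\in[r],\ j\in y_i\}.
$$

We can take $r=(1-o(1))s$ while keeping the size at most $s$. Put $K=K_0\cup\{b^r\}$, and let $Z$ consist of all strings $b^{i-1}a^jb^{r-i+1}$ with $i\in[r]$ and $j\in[\ell]$.

*Linear grammars.* Put $g=\lceil\log s\rceil$. For $h\in[g]$ and $y\in\mathcal B$, take the rules

$$
X_{h,y}\to b^ha^j\quad(j\in y).
$$

Their total size is $O(|\mathcal B|(\log s)^3)=o(s)$. Choose $y_{i,h}\in\mathcal B$ for $i\in[k]$ and $h\in[g]$, and add

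$$
A_i\to aA_{i+1}\quad(i<k),\qquad A_i\to X_{h,y_{i,h}}\quad(i\in[k],\ h\in[g]).
$$

These rules have size at most $k(2g+3)$, so we can take $r=kg=(\frac12-o(1))s$. The language generated is

$$
\{a^{i-1}b^ha^j:i\in[k],\ h\in[g],\ j\in y_{i,h}\}.
$$

Put $K=\emptyset$, and let $Z$ consist of all strings $a^{i-1}b^ha^j$ with $i\in[k]$, $h\in[g]$ and $j\in[\ell]$.

In both cases $Z$ is disjoint from $K$ and consists of $r$ blocks of $\ell$ distinct strings. The language $K\cup Y$ has a grammar in $\mathcal G_s$ whenever $Y$ meets every block in a set belonging to $\mathcal B$. A $\beta$-random $Y$ has this property with probability at least $2^{-r}$.

Apply Lemma 6 with $n=r\ell$, $d=r$ and $\tau=\sqrt{(q(s)+r)/n}=o(1)$. It gives

$$
t(s)\ge(1-o(1))\alpha\beta r\ell=(\kappa\gamma-o(1))s\log s.
$$

(2) We use the argument of [11]. Take two languages that attain $D(s)$. If both had characteristic samples of length less than $D(s)$, the languages would agree on every string in those samples. The union would be a sample of both, and the output on it would have to generate both languages. This is impossible. ∎

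**Example 2.** For $\alpha=\beta=\frac12$, Theorems 2 and 3 show that the optimal worst-case number of strings is $(\frac12+o(1))s\log s$ for context-free grammars and $(\frac14+o(1))s\log s$ for linear grammars. For $\alpha=\frac14$, they show that the optimal worst-case value of $|I_+|+3|I_-|$ for context-free grammars is $(c+o(1))s\log s$, where $c=3/(4H(1/4))=0.924\ldots$.
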